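# Sustained Bandwidth Determines the Capacity of Discrete Communication Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector quantization is widely used to limit communication between learned modules, and dynamic vector quantization (DVQ) lets a router choose the length of each message. The guarantees that motivated DVQ hold the encoder, codebooks and router fixed. We determine what a bottleneck achieves when all of them are trained. For every sequence of module graphs and every schedule of message lengths, the worst-case VC dimension of the system is between $1-o(1)$ and $2+o(1)$ times $d\kappa$. Here $d$ is the dimension of the elementary comparisons made by the modules, and $\kappa$ is an explicit measure of *sustained* bandwidth. Short bursts are nearly free, and reordering the same message lengths can change the capacity exponentially. With a learned router, the generalization gap grows only as the fourth root of the average number of bits sent, and this is optimal. The main tool is a Sauer–Shelah lemma for adaptive computation on an arbitrary partial order.

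## 1 Introduction

Quantizing the signals inside a model is a common way to regularize it (van den Oord et al., 2017; Liu et al., 2021). In DVQ (Liu et al., 2022), a router picks a number of codes $G$ and a codebook size $L$ for each message, and training charges $G\ln L$ for the choice. The premise is that a model which communicates fewer bits generalizes better.

For trained models, the existing analysis leaves this premise open. The bounds of Liu et al. (2021, 2022) scale as $\sqrt{G\ln L/n}$, but they treat the representations as i.i.d. and the codebooks as fixed, and they control the loss one code cell at a time. VC bounds do cover training. They charge either for the length of the computation (Goldberg & Jerrum, 1995; Joshi et al., 2025) or for its largest state (Koiran & Sontag, 1998). Neither kind benefits from a bottleneck that is tight only part of the time.

Our starting point is that a real parameter stores many digits, and a system can overfit by reading them out. Each stage can read only a few digits beyond those handed to it. Precision therefore builds up gradually while messages stay wide, and it is lost at the first narrow message. We prove that this describes the worst case for arbitrary modules of finite VC dimension.

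We make three contributions.

- We determine the worst-case capacity of every bottleneck schedule, asymptotically within a factor of two. For bounded-depth stages with at least one comparison per transmitted bit, we obtain the exact leading constant.
- We show that the same quantity, measured on the training runs, controls generalization when the router is learned. This gives an optimal fourth-root bound in terms of the DVQ penalty.
- We extend the Sauer–Shelah lemma to adaptive queries with any dependency graph. The number of chains in the graph takes the place of the number of queries.

## 2 Method

We write $\log$ for the base-two logarithm and $C$ for absolute constants.

### 2.1 Modules as adaptive tests

Let $\theta\in\Theta$ collect all trainable parameters. A *test* is a function $\Theta\to\{0,1\}$, such as whether a given unit is active on a given input, or which of two codes is nearer. A family of tests has *dimension at most* $d\ge1$ if no $d+1$ of its tests take all $2^{d+1}$ answer patterns as $\theta$ varies. We include the constant test $0$, which does not affect $d$.

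Let $P$ be a finite partially ordered set (poset), where $u<v$ means that $v$ may depend on $u$. A *computation on $P$* assigns to each $v\in P$ a test, chosen as a function of the answers at all $u<v$. Each $\theta$ then yields a *trace* in $\{0,1\}^P$.

Let $c(P)$ be the number of chains (totally ordered subsets) of $P$, including the empty chain. A layer of $a$ parallel tests has $c=1+a$. Stacking posets, each entirely above the previous one, multiplies their values of $c$. A disjoint union adds their values of $c-1$.

### 2.2 Dynamic bottlenecks

A *system* has nonempty stage posets $P_1,P_2,\dots$, with $c_t=c(P_t)\ge2$. On input $x$ it starts from the empty message $z_0$. In stage $t$, the pair $(x,z_{t-1})$ selects a computation on $P_t$. The next message $z_t$ is a nonempty bit string determined by $t$, $x$, $z_{t-1}$ and the trace. The triple $(t,x,z_t)$ determines whether to stop and, if so, the output. All these maps are arbitrary but do not involve $\theta$. Internal randomness is treated as part of $x$.

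Every run is assumed to stop, after some number $T\ge 1$ of stages. Its *schedule* is $(b_1,\dots,b_T)$, where $b_t=|z_t|$, and we put $b_0=0$. In general the schedule depends on $x$ and $\theta$. Otherwise we call it *fixed*. Any parameter-dependent information that survives a stage, including private memory, must be counted in $z_t$.

### 2.3 Bottleneck load

For a schedule, define
$$
r_0=1,\qquad r_t=\min\{2^{b_t},\,c_tr_{t-1}\},\qquad Q=1+\sum_{t=1}^T(c_t-1)r_{t-1}.
$$
Its *load* is $\kappa=\log Q\ge1$.

Suppose all stages use the same poset $P$, and let $\lambda=\log c(P)$. The *sustained bandwidth* is
$$
S=\max_t\log r_t=\max_t\ \min_{0\le s\le t}\big(b_s+\lambda(t-s)\big).
$$
Induction gives $r_t\le 1+\sum_{j\le t}(c_j-1)r_{j-1}\le Q$. Hence
$$
\max\{S,\lambda,\log T\}\le\kappa\le S+\lambda+\log T. \tag{1}
$$
A large $S$ requires about $S/(2\lambda)$ *consecutive* messages of at least $S/2$ bits each.

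### 2.4 Architectures covered

Consider a recurrent DVQ network with $W$ trainable parameters, including codebooks and router keys. In each stage, a ReLU network with $k$ hidden layers of width at most $w$ maps features of $(x,t)$ and the previous code vectors to a vector $h$. The router maximizes $\langle\mathrm{key}_i,Mh\rangle$ plus Gumbel noise over $N$ quantizers, where $M$ is a trained matrix. Quantizer $i$ replaces each of $G_i$ segments of $h$ by the nearest of its $L_i\ge2$ codes. The message has $\lceil\log N\rceil+G_i\lceil\log L_i\rceil$ bits. A classification head of the same size is one more stage.

Given the earlier answers, every activation or comparison tests the sign of a polynomial in $\theta$ of degree at most $k+4$. Signs of degree-$\Delta$ polynomials in $W$ variables have dimension at most $2W\log(12\Delta)$ (Anthony & Bartlett, 1999, Theorem 8.3). A stage has $k+2$ layers of tests, so we may take
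$$
d=O\big(W\log(k+2)\big),\qquad \lambda=(k+2)\log\big(1+\max\{w,\,N^2,\,\max_iG_iL_i^2\}\big). \tag{2}
$$
Several agents sharing a channel are handled by taking $z_t$ to be their joint message.

## 3 Theoretical analysis

We begin with fixed schedules. Given $d$, the posets $P_1,\dots,P_T$ and the lengths $b_1,\dots,b_T\ge1$, let $V$ be the largest VC dimension of a class $\{x\mapsto\text{output}:\theta\in\Theta\}$ with binary outputs. The maximum is over all test families of dimension at most $d$ and all systems with these posets and this fixed schedule.

**Theorem 1 (capacity of a schedule).** *For all $d$, all stage posets and all schedules,*
$$
d\max\{1,\kappa-2\}\ \le\ V\ \le\ d\,(2\kappa+\log\kappa+5).
$$
*If every $P_t$ has at least $b_t$ elements and no chain of more than $H$ elements, then*
$$
V=d\kappa\left(1+O\Big(\frac{H}{\log 2\kappa}\Big)\right).
$$
*The lower bound is attained with $d$ real parameters and tests that are signs of quadratic polynomials.*

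*Proof.* See Appendix A.2. ∎

Several known laws are special cases. One layer of $a$ tests gives the order $d\log(1+a)$ of multi-instance learning (Sabato & Tishby, 2012). One test per stage with $b_t=t$ gives the order $dT$ of autoregressive learning (Joshi et al., 2025). Constant width $b$ gives $O(d(b+\lambda+\log T))$, the form found for threshold networks by Koiran & Sontag (1998). By (1), the peak width can always be replaced by the sustained bandwidth.

Now let the router be learned. Let $\mathcal L_\theta(x,y)\in[0,1]$ be any fixed function of $x$, $y$ and the output, and let $\kappa_\theta(x)$ be the load of the run on $x$. Write $\mathbb E$ for the population mean and $\hat{\mathbb E}$ for the mean over $n$ i.i.d. examples. We assume the usual measurability conditions, which hold for example when $\Theta$ is countable.

**Theorem 2 (learned routing).** *Consider any system whose tests have dimension at most $d$. Let $0<\delta<1$ and $D=d+\ln(1/\delta)$. With probability at least $1-\delta$, all $\theta$ satisfy*
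$$
\big|\mathbb E\mathcal L_\theta-\hat{\mathbb E}\mathcal L_\theta\big|\le C\sqrt{\frac{D\,(\hat{\mathbb E}\kappa_\theta^2)^{1/2}}{n}} .
$$

*Proof.* See Appendix A.3. ∎

A dynamic bottleneck thus has the guarantee of a fixed one whose load is the root-mean-square load seen in training. No limit on message length or running time is needed. We next express the bound through the quantity that DVQ penalizes.

**Corollary 3 (fourth-root law).** *Suppose all stages use one poset $P$, with $\lambda=\log c(P)$. Let $\bar B_\theta=\hat{\mathbb E}\sum_tb_t$ be the average number of bits sent per training example. With probability at least $1-\delta$, all $\theta$ satisfy*
$$
\big|\mathbb E\mathcal L_\theta-\hat{\mathbb E}\mathcal L_\theta\big|\le C\sqrt{D/n}\ \big(\lambda(\lambda+\bar B_\theta)\big)^{1/4}.
$$
*Conversely, for all $P$, $d$ and $B\ge2\lambda$, there is a system that always sends at most $B$ bits and has the following property. For every $n$ and every learning rule, some distribution forces an expected excess zero-one risk of at least $C^{-1}\min\{1,\sqrt{d/n}\,(\lambda B)^{1/4}\}$.*

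*Proof.* See Appendix A.4. ∎

With (2), the upper bound applies to DVQ networks in which every parameter is trained. By Young's inequality, for all $\beta>0$ simultaneously,
$$
\mathbb E\mathcal L_\theta\le\hat{\mathbb E}\mathcal L_\theta+\beta\bar B_\theta+C\Big(\frac{\lambda D^2}{\beta n^2}\Big)^{1/3}+C\sqrt{\frac{\lambda D}{n}} .
$$
So the bit-penalized training loss bounds the test loss, up to terms that do not depend on $\theta$.

These results rest on one counting inequality. Put
$$
Z(P)=\sum_{\text{chains }\Gamma\subseteq P}e^{|\Gamma|}.
$$
A chain $\Gamma$ is the union of $3^{|\Gamma|}$ ordered pairs of chains, so $Z(P)\le c(P)^2$.

**Theorem 4 (Sauer–Shelah lemma for adaptive computation).** *Take $n\ge d$ computations that use a common test family of dimension at most $d$. Suppose their posets satisfy $Z(P^{(i)})\le K$ for $1\le i\le n$. As $\theta$ varies, they produce at most $(enK/d)^d$ joint traces.*

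*Proof.* See Appendix A.1. ∎

An adaptive computation therefore counts as at most $c(P)^2$ fixed tests, although the number of different tests it might ask can be exponentially larger. The number of chains is the right parameter for every $P$: the case $T=1$ of Appendix A.2 gives a single computation with $c(P)^d$ traces.

## 4 Related Work

**Generalization through bottlenecks.** Besides Liu et al. (2021, 2022), there are information-theoretic bounds for learned representations (Kawaguchi et al., 2023) and for VQ-VAEs (Futami & Fujisawa, 2025). They contain information terms that depend on the training algorithm. Guo et al. (2026) give PAC-Bayesian bounds for adaptive depth. Our bounds are uniform over the parameters and are computed from the architecture and the message lengths.

**Capacity of repeated computation.** Goldberg & Jerrum (1995) bound VC dimension by parameters times running time. Bartlett et al. (2019) count sign patterns layer by layer, and Bartlett et al. (2022) count all predicates that an algorithm might evaluate. Enumerating the values of a discrete state, which we do at selected stages, is due to Koiran & Sontag (1998). Our lower bound adapts the digit-extraction idea of this literature.

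Hanneke et al. (2026) describe the possible growth rates of autoregressive capacity, and Doron-Arad et al. (2026) study autoregressive threshold functions. Liang & Chen (2026) show that call order matters in continuous looped networks, because parameters become available only when first visited. In our setting all parameters are available throughout, and order matters because of forgetting.

**Shattering inequalities.** Theorem 4 extends the lemma of Sauer (1972) and Shelah (1972). Lemma 5 below extends the refinement of Pajor (1985) and starts from the same induction. The closest recent idea is due to Li (2026), who studies learning from fully observed traces. By peeling prefix trees, that work shows that functions of the traces on many prompts are spanned by functions of a few of them. For disjoint chains, Lemma 5 is a counting counterpart of this fact. To our knowledge, the extension to arbitrary posets and the bound by chains are new.

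## 5 Worked examples

We illustrate the results by calculation and report no experiments.

### 5.1 Order of messages

Let each stage be one layer of $B\ge2$ tests, and let $T=2B$. Equation (1) and Theorem 1 give:

| Schedule | Total bits | Capacity $V$ |
|---|---|---|
| $B,B,\dots,B$ | $2B^2$ | $\Theta(dB)$ |
| $1,\dots,1,B,\dots,B$ (half each) | $B^2+B$ | $\Theta(dB)$ |
| $1,B,1,B,\dots$ | $B^2+B$ | $\Theta(d\log B)$ |

Bounds by running time or by peak width are at least of order $dB$ in every row. The last two rows are permutations of each other. Hence no penalty of the form $\sum_t\varphi(b_t)$, including that of DVQ, can determine capacity.

### 5.2 Bursts

Keep the same stages, with $T$ arbitrary. Suppose every $\ell$-th message has at most $u$ bits and the others are unrestricted. Then $V=O(d(u+\ell\lambda+\log T))$. Enumerating the narrow messages and applying the classical lemma stage by stage gives a bound of order at least $d\ell(u+\lambda+\log T)$. Theorem 4 removes the factor $\ell$ from both $u$ and $\log T$.

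### 5.3 Information about the input

Let $\theta\in[0,1)$. Stage $t$ performs step $t$ of a binary search for $\theta$ and sends all digits found so far. The output is digit number $x\in\{1,\dots,T\}$. Here $d=\lambda=1$ and the VC dimension is $T$. Yet for fixed $\theta$, every message has zero entropy and zero mutual information with $x$. Neither quantity can replace message length in Theorem 1.

## 6 Conclusion

The worst-case capacity of a trained system with discrete bottlenecks is, up to a constant factor, the dimension of its tests times its load. This supports the premise of DVQ, with a fourth-root dependence on the bits sent. It also suggests penalizing the load itself, since an occasional narrow message can do nearly as much as a permanently narrow channel.

Our lower bounds concern the worst modules of a given dimension, and a particular network may have smaller capacity. We leave open the exact leading constant for general posets, and the capacity of networks in which each wire has its own bit limit.

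## A Theoretical Analysis

### A.1 Shattering on posets and proof of Theorem 4

For $\Phi\subseteq P$, let ${\downarrow}\Phi=\{u:u<v\text{ for some }v\in\Phi\}$. An *antichain* is a possibly empty set of pairwise incomparable elements.

Let $F\subseteq\{0,1\}^P$, let $\Phi$ be an antichain, and let $y\in\{0,1\}^{\downarrow\Phi}$. We say that $F$ *shatters* $(\Phi,y)$ if the members of $F$ that extend $y$ take all patterns on $\Phi$. Let $s_F(\Phi)$ be the number of such $y$. In particular, $s_F(\emptyset)$ is $1$ if $F$ is nonempty and $0$ otherwise.

**Lemma 5.** *For every $F\subseteq\{0,1\}^P$, we have $|F|\le\sum_\Phi s_F(\Phi)$, where $\Phi$ ranges over antichains.*

*Proof.* We use induction on $|P|$. The case $P=\emptyset$ is immediate. Let $v$ be maximal, let $F'$ be the projection of $F$ to $P\setminus\{v\}$, and let $F''\subseteq F'$ consist of the vectors with both extensions in $F$. Then $|F|=|F'|+|F''|$. By induction and the maximality of $v$,
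$$
|F'|\le\sum_{\Phi\not\ni v}s_F(\Phi).
$$

Let $R$ be the set of elements incomparable with $v$, so that $P\setminus\{v\}={\downarrow}v\sqcup R$. For $y\in\{0,1\}^{\downarrow v}$, put $F_y=\{y'\in\{0,1\}^R:y\cup y'\in F''\}$. By induction,
$$
|F''|=\sum_y|F_y|\le\sum_{\text{antichains }\Psi\subseteq R}\ \sum_ys_{F_y}(\Psi).
$$
The set $\Psi\cup\{v\}$ is an antichain, and ${\downarrow}(\Psi\cup\{v\})={\downarrow}v\sqcup(R\cap{\downarrow}\Psi)$. If $F_y$ shatters $(\Psi,y'')$, then $F$ shatters $(\Psi\cup\{v\},y\cup y'')$, because every member of $F''$ extends both ways at $v$. The inner sum is therefore at most $s_F(\Psi\cup\{v\})$. Adding the bounds on $|F'|$ and $|F''|$ proves the lemma. ∎

The next lemma replaces one element of an antichain by some of its predecessors, while the other elements stay shattered.

**Lemma 6.** *Let $\Phi$ be an antichain, $v\in\Phi$ and $\Phi_0=\Phi\setminus\{v\}$. Then*
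$$
s_F(\Phi)\le\sum_\Psi s_F(\Phi_0\cup\Psi),
$$
*where $\Psi$ ranges over the subsets of ${\downarrow}v$ for which $\Phi_0\cup\Psi$ is an antichain.*

*Proof.* Let $R={\downarrow}v\setminus{\downarrow}\Phi_0$, so that ${\downarrow}\Phi={\downarrow}\Phi_0\sqcup R$. No element of $R$ lies below an element of $\Phi_0$. None lies at or above one either, since that element would then lie below $v$. Thus $\Phi_0\cup\Psi$ is an antichain for every antichain $\Psi\subseteq R$.

For $y\in\{0,1\}^{\downarrow\Phi_0}$, put
$$
E_y=\{y'\in\{0,1\}^R: F\text{ shatters }(\Phi,y\cup y')\}.
$$
Lemma 5, applied on $R$, gives
$$
s_F(\Phi)=\sum_y|E_y|\le\sum_{\text{antichains }\Psi\subseteq R}\ \sum_ys_{E_y}(\Psi).
$$
Suppose $E_y$ shatters $(\Psi,y'')$. The assignment $y\cup y''$ has domain ${\downarrow}\Phi_0\sqcup(R\cap{\downarrow}\Psi)={\downarrow}(\Phi_0\cup\Psi)$. Given patterns $\sigma$ on $\Psi$ and $\sigma_0$ on $\Phi_0$, choose $y'\in E_y$ extending $y''\cup\sigma$. Then choose a member of $F$ extending $y\cup y'\cup\sigma_0$. This shows that $F$ shatters $(\Phi_0\cup\Psi,y\cup y'')$, so the inner sum is at most $s_F(\Phi_0\cup\Psi)$. ∎

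Define weights recursively by
$$
g(v)=1+e\sum_{u<v}g(u).
$$
By induction, $e\,g(v)$ is the sum of $e^{|\Gamma|}$ over the chains with top element $v$. Hence $Z(P)=1+e\sum_vg(v)$.

**Lemma 7.** *Suppose $s_F(\Phi)=0$ whenever $|\Phi|>d$. For every antichain $\Phi$, and every $K\ge1$ such that $g(u)\le K$ for all $u\in\Phi$,*
$$
s_F(\Phi)\le K^d\prod_{u\in\Phi}\frac{e\,g(u)}{K}.
$$

*Proof.* We use induction over the finitely many antichains, ordered by $\sum_{u\in\Phi}g(u)$. The claim is clear if $\Phi=\emptyset$ or $|\Phi|>d$. Otherwise the right side is nondecreasing in $K$, so we may take $K=g(v)$, where $v$ has the largest weight in $\Phi$.

Apply Lemma 6 at $v$. Since $\sum_{u<v}g(u)<g(v)$, each $\Phi_0\cup\Psi$ has smaller total weight than $\Phi$, and all its weights are at most $K$. The induction hypothesis gives
$$
s_F(\Phi)\le K^d\prod_{u\in\Phi_0}\frac{e\,g(u)}K\ \prod_{u<v}\Big(1+\frac{e\,g(u)}K\Big).
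$$
The last product is at most $\exp((g(v)-1)/K)\le e=e\,g(v)/K$. ∎

*Proof of Theorem 4.* Let $P$ be the disjoint union of the $n$ posets, and let $F$ be the set of joint traces. An assignment to ${\downarrow}\Phi$ fixes the tests at all elements of an antichain $\Phi$. Hence $s_F(\Phi)=0$ when $|\Phi|>d$. Also $g(v)\le K$ for all $v$, and $\sum_{v\in P}e\,g(v)/K\le n$. Lemmas 5 and 7 give
$$
|F|\le K^d\sum_{|\Phi|\le d}\ \prod_{v\in\Phi}\frac{e\,g(v)}K
\le K^d\sum_{j=0}^d\frac{n^j}{j!}
\le K^d\Big(\frac nd\Big)^d\sum_{j=0}^d\frac{d^j}{j!}
\le\Big(\frac{enK}d\Big)^d. \qquad ∎
$$

### A.2 Proof of Theorem 1

Call a time $s<T$ a *reset* if $r_s=2^{b_s}$. Time $0$ is a reset. If $s$ is the last reset before $t$, then
$$
r_{t-1}=2^{b_s}c_{s+1}\cdots c_{t-1}. \tag{3}
$$
For fixed $x$ and $z$, running stages $s+1,\dots,t$ from the message $z_s=z$ is a computation on the stack of $P_{s+1},\dots,P_t$. We use constant tests wherever the system is undefined or has stopped.

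**Upper bound.** For each reset $s$, let $s'$ be the next reset, or $T$ if there is none. For each $z\in\{0,1\}^{b_s}$, take one stack that runs stages $s+1,\dots,s'$ from $z$. Let $P^*$ be the disjoint union of all these stacks.

The trace on $P^*$ determines the actual run, since at each reset we can continue in the stack of the message just obtained. Telescoping and (3) give
$$
c(P^*)=1+\sum_{\text{resets }s}2^{b_s}(c_{s+1}\cdots c_{s'}-1)=1+\sum_{t=1}^T(c_t-1)r_{t-1}=Q.
$$
Thus $Z:=Z(P^*)\le Q^2$.

If $n\ge d$ inputs are shattered, Theorem 4 gives $2^n\le(enZ/d)^d$. With $\xi=n/d$ and $A=\log(eZ)$, this reads $\xi\le A+\log\xi$. Since $\log\xi\le(\xi+1)/2$, we get $\xi\le2A+1\le8\kappa$. Substituting back,
$$
V\le d\,(\log Z+\log\kappa+5). \tag{4}
$$
This proves the general upper bound.

Now assume that $|P_t|\ge b_t$ and that chains in $P_t$ have at most $H$ elements. Consider a stack of $\ell=s'-s$ stages. For $s<j<s'$, time $j$ is not a reset, so $2^{b_j}>r_j\ge2^{j-s}$. Hence $c_j\ge1+b_j>1+j-s$, and
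$$
Q\ge c_{s+1}\cdots c_{s'}\ge\ell!.
$$
It follows that $\ell=O(\kappa/\log2\kappa)$. Every chain of $P^*$ therefore has $O(H\kappa/\log2\kappa)$ elements, and $\log Z\le\kappa+O(H\kappa/\log2\kappa)$. Together with (4) and the lower bound below, this gives the leading constant.

**Lower bound.** We first take $d=1$. Put $\rho_0=1$ and $\rho_t=\min\{2^{b_t-1},c_t\rho_{t-1}\}$. By induction, $\rho_t\ge r_t/2$.

We build a rooted tree $\mathcal T$ together with sets $R_t$ of $\rho_t$ nodes, starting from $R_0=\{\text{root}\}$. In stage $t$, create a node $(\nu,t,\Gamma)$ for each $\nu\in R_{t-1}$ and each nonempty chain $\Gamma\subseteq P_t$. Its parent is $(\nu,t,\Gamma\setminus\{\max\Gamma\})$, where $(\nu,t,\emptyset)$ means $\nu$. The new nodes and $R_{t-1}$ together number $c_t\rho_{t-1}$. Let $R_t$ consist of any $\rho_t$ of them. Then
$$
|\mathcal T|=1+\sum_t(c_t-1)\rho_{t-1}\ge\max\{2,Q/2\}.
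$$

The parameter is a node $\omega\in\mathcal T$. Each node defines a test, which answers $1$ if that node lies on the path from the root to $\omega$. The sets on which two tests answer $1$ are nested or disjoint, so the dimension is at most one. If the nodes are numbered in depth-first order, each test asks whether $\omega$ lies in an interval. This is the sign of a quadratic polynomial.

Let the input specify a function $\psi:\mathcal T\to\{0,1\}$. We describe a system that outputs $\psi(\omega)$. Let $\omega_t$ be the deepest node on the path to $\omega$ that exists after stage $t$. The message $z_t$ holds the bit $\psi(\omega_t)$ and the name of a node $\nu_t\in R_t$. We maintain the invariant that $\nu_t=\omega_t$ whenever $\omega_t\in R_t$. This fits in $b_t$ bits, and no message is needed at $t=0$.

In stage $t$, an element $v\in P_t$ forms the set $\Gamma$ of its predecessors that answered $1$. If $\Gamma$ is a chain, $v$ tests the node $(\nu_{t-1},t,\Gamma\cup\{v\})$. Otherwise it uses the constant test. There are two cases.

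1. Suppose $\omega_t=\omega_{t-1}$. Then no new node is on the path, and all answers are $0$. The system keeps its bit. It keeps $\nu_{t-1}$ if that node is in $R_t$, and otherwise names any node of $R_t$. The invariant persists because every old node in $R_t$ belongs to $R_{t-1}$.

2. Suppose $\omega_t=(\nu,t,\Gamma^*)$ with $\Gamma^*\ne\emptyset$. Then $\omega_{t-1}=\nu\in R_{t-1}$, so $\nu_{t-1}=\nu$. By induction along $P_t$, the elements answering $1$ are exactly those of $\Gamma^*$. Indeed, $(\Gamma^*\cap{\downarrow}v)\cup\{v\}$ is an initial segment of $\Gamma^*$ if and only if $v\in\Gamma^*$. The trace thus reveals $\omega_t$, and the system forms the required message.

The trace distinguishes the two cases, so the system is well defined. It outputs $\psi(\omega_T)=\psi(\omega)$.

For general $d$, take $\theta\in\mathcal T^d$, with each test reading one coordinate. Among any $d+1$ tests, two read the same coordinate, so the dimension is at most $d$. On input $(i,\psi)$, run the system on $\theta_i$.

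Let $m=\lfloor\log|\mathcal T|\rfloor\ge\max\{1,\kappa-2\}$, and choose a surjection $(\psi_1,\dots,\psi_m):\mathcal T\to\{0,1\}^m$. The $dm$ inputs $(i,\psi_j)$ are shattered. ∎

### A.3 Proof of Theorem 2

The resets now depend on $x$ and $\theta$. We first cover all runs of bounded load with one poset.

**Lemma 8.** *For every integer $K\ge2$ and every input $x$, there is a computation on a poset with at most $K^4$ chains whose trace determines whether the run has $Q\le K$ and, if so, the whole run.*

*Proof.* For each $0\le s<K$ and each string $z$ with $2^{|z|}\le K$, take the stack that runs stages $s+1,\dots,t$ from $z$. Here $t$ is the largest index with $2^{|z|}c_{s+1}\cdots c_t\le2K$. This stack has at most $2K/2^{|z|}$ chains. The disjoint union therefore has at most $2K^2(1+\log K)\le K^4$ chains.

Suppose the run has been reconstructed through stage $t-1$ and has not stopped. We then know $Q_t=1+\sum_{j\le t}(c_j-1)r_{j-1}$. If $Q_t>K$, then $Q>K$. Otherwise, let $s$ be the last reset before $t$. We have $s<t\le K$ and $2^{b_s}\le r_{t-1}\le K$. By (3),
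$$
2^{b_s}c_{s+1}\cdots c_t=c_tr_{t-1}\le2(c_t-1)r_{t-1}\le2K.
$$
So stage $t$ appears in the stack for $(s,z_s)$, and the reconstruction continues. ∎

For $j\ge0$, define
$$
f_{\theta,j}=\mathcal L_\theta\,\mathbf 1\{2^j\le\kappa_\theta<2^{j+1}\},\qquad \chi_{\theta,j}=\mathbf 1\{\kappa_\theta\ge2^j\}.
$$
Apply Lemma 8 with $K=2^{2^{j+1}}$, and then Theorem 4. Each of the classes $\{f_{\theta,j}\}_\theta$ and $\{\chi_{\theta,j}\}_\theta$ takes at most $(eq\Lambda_j/d)^d$ value patterns on any $q\ge d$ examples, where $\Lambda_j=K^8$.

**Covering numbers.** We use the sampling argument of Dudley (1978). Suppose $M$ functions in one of these classes are more than $\varepsilon\le1$ apart in $L_2(\mu)$, for a probability measure $\mu$. Each pair differs with probability greater than $\varepsilon^2$. By a union bound, some $q=d+\lceil2\varepsilon^{-2}\ln M\rceil$ points separate all pairs. With $\xi=M^{1/d}$, it follows that
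$$
\xi\le e\Lambda_jq/d\le2e\Lambda_j\varepsilon^{-2}(1+\ln\xi)\le4e\Lambda_j\varepsilon^{-2}\sqrt\xi .
$$
The $L_2(\mu)$ covering numbers are therefore at most $(A_j/\varepsilon)^{4d}$, where $A_j=\sqrt{4e\Lambda_j}$ and $\ln A_j\le C2^j$.

**Deviations at one scale.** We use the following standard inequality. It combines Corollary 5.1 of Chernozhukov et al. (2014) with the concentration inequality of Bousquet (2002).

> Let a class of $[0,1]$-valued functions have $L_2(\mu)$ covering numbers at most $(A/\varepsilon)^p$ for all probability measures $\mu$ and all $\varepsilon\in(0,1]$, where $A\ge e$ and $p\ge1$. Fix $\sigma\in(0,1]$ and $\tau>0$, and put $\gamma=(p\ln(A/\sigma)+\tau)/n$. With probability at least $1-e^{-\tau}$, every $f$ in the class with $\mathbb Ef^2\le\sigma^2$ satisfies $|\mathbb Ef-\hat{\mathbb E}f|\le C(\sigma\sqrt\gamma+\gamma)$.

Apply it to both classes at every scale $j$, with $\sigma=2^{-i}$ for $0\le i\le j$ and $\tau=\ln(1/\delta)+2(j+1)$. The total failure probability is at most $2\delta\sum_{j\ge0}(j+1)e^{-2(j+1)}<\delta$. In each application, $\gamma\le C2^j\eta$, where $\eta=D/n$. We work on the event that all these bounds hold.

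Given $f$ at scale $j$, choose the largest $i\le j$ with $\mathbb Ef\le4^{-i}$. Then $\mathbb Ef^2\le\sigma^2\le4\,\mathbb Ef+4^{-j}$. Writing $\Delta(f)=|\mathbb Ef-\hat{\mathbb E}f|$, we obtain
$$
\Delta(f)\le C\Big(\sqrt{(\mathbb Ef+4^{-j})2^j\eta}+2^j\eta\Big).
$$
Substitute $\mathbb Ef\le\hat{\mathbb E}f+\Delta(f)$, and use $C\sqrt{\Delta(f)2^j\eta}\le\Delta(f)/2+C^22^j\eta/2$. This gives
$$
\Delta(f)\le C\Big(\sqrt{(\hat{\mathbb E}f+4^{-j})2^j\eta}+2^j\eta\Big). \tag{5}
$$

**Summing the scales.** Fix $\theta$ and put $m=(\hat{\mathbb E}\kappa_\theta^2)^{1/2}\ge1$. We may assume $m\eta\le1$, since the theorem is otherwise trivial. Markov's inequality gives
$$
\hat{\mathbb E}f_{\theta,j}\le\hat{\mathbb E}\chi_{\theta,j}\le\min\{1,m^24^{-j}\}.
$$
Let $J\ge0$ be the least integer with $2^J\ge\sqrt{m/\eta}$. Then $2^J\eta\le2\sqrt{m\eta}$ and $\hat{\mathbb E}\chi_{\theta,J}\le m\eta$. Since $0\le\mathcal L_\theta-\sum_{j<J}f_{\theta,j}\le\chi_{\theta,J}$, inequality (5) yields
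$$
\begin{aligned}
\Delta(\mathcal L_\theta)&\le\sum_{j<J}\Delta(f_{\theta,j})+\Delta(\chi_{\theta,J})+\hat{\mathbb E}\chi_{\theta,J}\\
&\le C\sum_{j\le J}\Big(\min\{1,m2^{-j}\}\sqrt{2^j\eta}+2^j\eta\Big)+m\eta\ \le\ C\sqrt{m\eta}.
\end{aligned}
$$
The last step sums geometric series on the two sides of $2^j=m$. ∎

### A.4 Proof of Corollary 3

**Upper bound.** Consider a run that sends $B=\sum_tb_t$ bits, and choose $t$ with $\log r_t=S$. Since $\log r_j$ starts at zero and grows by at most $\lambda$ per stage, we have $S\le\lambda t$ and $b_{t-i}\ge\log r_{t-i}\ge S-\lambda i$ for $0\le i<t$. Therefore
$$
B\ge\sum_{i=0}^{t-1}\max\{0,S-\lambda i\}\ge\frac{S^2}{2\lambda}.
$$
Messages are nonempty, so $T\le B$. By (1),
$$
\kappa\le\sqrt{2\lambda B}+\lambda+\log B\le\lambda+3\sqrt{\lambda B}.
$$
Thus $\hat{\mathbb E}\kappa_\theta^2\le2\lambda^2+18\lambda\bar B_\theta$, and Theorem 2 gives the claim.

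**Lower bound.** Take $T=\lfloor\sqrt{B/(2\lambda)}\rfloor\ge1$ and $b_t=\lceil\lambda t\rceil$. This schedule sends at most $\lambda T(T+1)\le B$ bits. It has $r_t=2^{\lambda t}$, so $\kappa=\lambda T\ge\sqrt{\lambda B/8}$. Theorem 1 supplies a system that shatters $V\ge d\kappa/3$ points.

For any binary class that shatters $V$ points and any learning rule, some distribution forces an expected excess risk of at least $C^{-1}\min\{1,\sqrt{V/n}\}$ (Devroye et al., 1996, Chapter 14; Anthony & Bartlett, 1999, Chapter 5). Substituting the bound on $V$ completes the proof. ∎
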